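# Pointwise Information Suffices beyond Pointwise Learning: Single-sample Generalization Bounds and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

For losses that take $m$ data points, the hypothesis-based generalization bounds of Dong et al. (2024) measure the information that a hypothesis carries jointly about at least $m$ samples. We show that information about one sample at a time is enough. For every bounded loss and $n\ge 30m$, the expected generalization gap is at most $\sqrt{1.97\,m\iota}$, where $\iota$ is the average sample-wise conditional mutual information (CMI) used in pointwise learning. The quantity $m\iota$ never exceeds the average joint CMI of $m$ samples and can be exponentially smaller. We also obtain a fast-rate bound with an asymptotically optimal constant, and versions for input-output mutual information and for learned representations. Finally, we determine where this reduction stops. It holds with a universal constant for $m/n\le 1-\log 2$. For any larger ratio, the gap can approach one while $\iota$ is exponentially small.

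## 1. Introduction

Contrastive learning, metric learning and ranking evaluate a hypothesis on tuples of $m$ data points. The tuples overlap, so the empirical risk is a U-statistic rather than an average of independent terms. Generalization in this setting has been studied through uniform convergence (Clémençon et al., 2008) and algorithmic stability (Lei et al., 2020), which require a restricted hypothesis class or a stable algorithm.

Information-theoretic analysis needs neither (Xu & Raginsky, 2017; Steinke & Zakynthinou, 2020). For $m=1$, it suffices to measure what the hypothesis reveals about each sample separately (Bu et al., 2020; Haghifam et al., 2020). Dong et al. (2024) extended the analysis to every $m$. Their hypothesis-based bounds use the joint information about subsets of $km$ samples, and they proved that the smallest admissible subsets, of size $m$, give the best bounds in this family.

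The obstacle to using smaller subsets is that information about independent samples is superadditive. A parity, for example, reveals something about a group and nothing about its members. Harutyunyan et al. (2022) showed in this spirit that sample-wise mutual information cannot control the squared generalization gap, even for $m=1$. We overcome the obstacle by observing that a supersample pair, with its selector hidden, is a noisy observation of a training point. A constant number of such observations can stand in for one exact observation. Our contributions are as follows:

- We replace the joint CMI in the bounds of Dong et al. (2024) by a sum of single-sample CMI terms, which is never larger (Theorem 3.4). For $n\ge30m$ the constant of the square-root bound also improves. The fast-rate constant is preserved as $m/n\to0$, and it is optimal.
- We prove corresponding single-sample bounds for input-output mutual information (Theorem 3.2) and for learned representations (Theorem 4.1).
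- We determine how many supersample pairs the single-sample information must be conditioned on. With at least $m/(1-\log2)\approx3.26m$ pairs, the factor multiplying the information is linear in $m$. With any smaller multiple of $m$, it must grow at least exponentially (Theorem 3.7).
- We give an algorithm for which the earlier hypothesis-based square-root bounds are vacuous for every $k$, while ours is exponentially small in $m$ (Section 5).

## 2. Preliminaries

All spaces are standard Borel and logarithms are natural. We write $D(P\|Q)$ for the KL divergence, $d(p\|q)$ for its binary version, $I(X;Y|Z)$ for CMI and $I^z(X;Y)$ for the disintegrated mutual information (MI). The symbol $\operatorname{avg}$ denotes a uniform average over index sets, and $\mu(\psi)=\int\psi\,d\mu$. Throughout,
$$\lambda_*=1-\log2\approx0.3069,\qquad \Lambda(t)=1-\frac{\log(1+t)}{t}\quad(t>0).$$

### 2.1. Generalization Error

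An algorithm $P_{W|Z}$ maps a dataset $Z=(Z_1,\dots,Z_n)\sim\mu^n$ to a hypothesis $W$. The loss is $\ell:\mathcal W\times\mathcal Z^m\to[0,1]$ with $m\le n$, and we make no other assumption on it. The expected empirical risk $L_n$ is the average of $\mathbb E\,\ell(W,Z_u)$ over ordered $m$-tuples $u$ of distinct indices. The expected population risk $L$ is the expected loss of $W$ on $m$ fresh samples, and $\overline{\mathrm{gen}}=L-L_n$.

### 2.2. Supersample Setting

Let $\widetilde Z_i=(\widetilde Z_i^0,\widetilde Z_i^1)$, $i\le n$, consist of independent draws from $\mu$, and let $S$ be an independent uniform element of $\{0,1\}^n$. The training points are $Z_i=\widetilde Z_i^{S_i}$ and the test points are $Z_i'=\widetilde Z_i^{1-S_i}$. Then $(W,Z)$, $Z'$ and $S$ are mutually independent.

We use two joint information measures,
$$I_j=\operatorname*{avg}_{|u|=j}I(W;Z_u),\qquad J_m=\operatorname*{avg}_{|u|=m}I(W;S_u|\widetilde Z_u),$$
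and two single-sample measures, indexed by a *context size* $1\le N\le n$:
$$\eta_N=\operatorname*{avg}_{|v|=N,\ i\in v}I(W;Z_i|\widetilde Z_{v\setminus i}),\qquad \iota_N=\operatorname*{avg}_{|v|=N,\ i\in v}I(W;S_i|\widetilde Z_v).$$
Neither single-sample measure conditions on any selector. The quantity $\eta_1$ is that of Bu et al. (2020), and $\iota_n=\frac1n\sum_iI(W;S_i|\widetilde Z)$ is that of Haghifam et al. (2020). Both sequences are non-decreasing, and Lemma A.1 shows that
$$\iota_N\le\eta_N,\qquad \sum_{r=1}^N\eta_r\le I_N,\qquad m\,\iota_n\le\frac1k\operatorname*{avg}_{|u|=km}I(W;S_u|\widetilde Z).\tag{1}$$

## 3. Hypothesis-based Generalization Bounds

### 3.1. Generalization Bounds with Input-output MI

We first recall the known bound.

**Theorem 3.1** (Theorems 3.2 and 3.3 in Dong et al., 2024). *For every integer $1\le k\le n/m$,*
$$|\overline{\mathrm{gen}}|\le\operatorname*{avg}_{|u|=km}\sqrt{\frac{I(W;Z_u)}{2k}},\qquad d(L_n\|L)\le\frac{I_{km}}k.$$

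By the chain rule, $I_N$ is a sum of single-sample terms, each conditioned on the preceding training points. Our first result shows that it is enough to condition on the preceding pairs, without knowing which member of each pair was used for training.

**Theorem 3.2.** *If $m/\lambda_*\le N\le n$, then*
$$2\,\overline{\mathrm{gen}}^{\,2}\le d(L_n\|L)\le I_m\le\Big(1+\frac{m}{\lambda_*N}\Big)\frac mN\sum_{r=1}^N\eta_r\le2m\,\eta_N.$$

For $N=km$ with $k\ge4$, this replaces $I_{km}$ by the smaller sum $\sum_{r\le km}\eta_r$ at the cost of a factor $1+3.26/k$. The bound passes through $I_m$, so it controls the case $k=1$ of Theorem 3.1 but does not go below it. With CMI we can go below the case $k=1$.

### 3.2. Generalization Bounds with CMI

**Theorem 3.3** (Theorems 3.6 and 3.10 in Dong et al., 2024). *For every integer $1\le k\le n/m$,*
$$|\overline{\mathrm{gen}}|\le\operatorname*{avg}_{|u|=km}\mathbb E_{\widetilde Z}\sqrt{\tfrac2kI^{\widetilde Z}(W;S_u)}\le\sqrt{\tfrac2k\operatorname*{avg}_{|u|=km}I(W;S_u|\widetilde Z)}.\tag{2}$$
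*If $L_n=0$, then $L\le\frac1{k\log2}\operatorname{avg}_{|u|=km}I(W;S_u|\widetilde Z)$.*

The second inequality in (2) is Jensen's. Our main theorem amounts to allowing $k=1/m$. Define
$$\kappa(m,N)=\inf_{0<t\le1}\ \frac{1+t+t^2}{\mathbb P\{\mathrm{Bin}(N,\Lambda(t))\ge m\}}.$$

**Theorem 3.4 (Main theorem).** *For every algorithm and every $m\le N\le n$,*
$$\max\Big\{\overline{\mathrm{gen}}^{\,2},\ \big(\sqrt L-\sqrt{L_n}\big)^2\Big\}\le\frac{J_m}{\log2}\le\frac{\kappa(m,N)}{\log2}\,m\,\iota_N.$$
*In particular, $L\le\kappa(m,N)\,m\,\iota_N/\log2$ when $L_n=0$.*

The first inequality is a short combination of known devices (see Appendix D). The new content is the second inequality, which bounds joint information *from above* by single-sample information. Its factor is small in the usual regimes.

**Proposition 3.5.** *For all $N\ge m$ we have $\kappa(m,N)\le3\lambda_*^{-m}$. If $N\ge m/\lambda_*$, then*
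$$\kappa(m,N)\le6\quad\text{and}\quad\kappa(m,N)\le1+O\Big(\frac{m+\log N}{N}\Big),$$
*with a universal implied constant. If $m\ge2$ and $N\ge30m$, then $\kappa(m,N)\le1.36$.*

**Corollary 3.6.** *If $n\ge30m$, then*
$$|\overline{\mathrm{gen}}|\le\sqrt{\frac{1.97\,m}{n}\sum_{i=1}^nI(W;S_i|\widetilde Z)}.$$

By (1), this is at most the right-hand side of (2), for every algorithm and every $k$. Likewise, the interpolating bound in Theorem 3.4 is at most $\kappa(m,n)$ times that in Theorem 3.3. The middle expression in (2) can be smaller than our bound, for instance when the information sits on a few fixed indices. Section 5 shows that it can also be vacuous when ours is exponentially small.

Any estimate of $\iota_n$ obtained for pointwise learning therefore certifies every bounded $m$-wise loss of the same hypothesis. There is also a consequence for membership inference. Suppose that no $S_i$ can be guessed from $(W,\widetilde Z)$ with probability above $(1+a)/2$. The binary entropy of $x$ is at least $2\log2\cdot\min\{x,1-x\}$, so $\iota_n\le a\log2$. Hence $\overline{\mathrm{gen}}^{\,2}\le\kappa(m,n)\,ma$.

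### 3.3. A Sharp Threshold

The constant $\lambda_*$ in Theorem 3.2 and Proposition 3.5 cannot be increased.

**Theorem 3.7.** *For every $\gamma>\lambda_*$ there are $c,C>0$ with the following property. For all $n\ge m$ and $1\le N\le\min\{n,m/\gamma\}$, some learning problem with binary loss satisfies*
$$L_n=0,\qquad L\ge1-Ce^{-cm},\qquad \iota_N\le\eta_N\le Ce^{-cm}.$$

Taking $N=n$, sample-wise CMI controls $m$-wise generalization with a universal constant up to $m/n=1-\log2$. At any larger ratio, no factor subexponential in $m$ is sufficient. With fewer than $m$ pairs of context, no vanishing bound exists at all.

**Proposition 3.8.** *For all $n\ge m\ge2$ and $\delta>0$, some learning problem has $L_n=0$, $L\ge1-\delta$ and $I_{m-1}\le\delta$. In particular, $\iota_N\le\eta_N\le\delta$ for all $N<m$.*

The factor $m$ and the fast-rate constants are optimal too.

**Proposition 3.9.** *For all $n\ge m$ and $\alpha\in(0,1)$, there is a sequence of learning problems with*
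$$L_n=0,\qquad L\to1-(1-\alpha)^m,\qquad\iota_n\to\alpha\log2,\qquad I_N\le-N\log(1-\alpha)\quad(N\le n).$$

Here $d(L_n\|L)\to-m\log(1-\alpha)$, so Theorem 3.2 is tight up to its factor $1+m/(\lambda_*N)$. Letting $\alpha\to0$ shows that the interpolating bound of Theorem 3.4 is tight up to $\kappa(m,N)$. Both factors tend to one as $m/N\to0$. The choice $\alpha=1/(m+1)$ shows that the $\sqrt m$ in Corollary 3.6 is necessary.

## 4. Prediction-based Generalization Bounds

Theorem 4.2 of Dong et al. (2024) uses the MI between a loss difference and one selector $S_{u_1}$. That loss difference is computed using the parities $\Phi_u=(S_{u_1}\oplus S_{u_j})_{j\ge2}$. Flipping $S_{u_1}$ thus exchanges the whole tuple, and the quantity still measures information about a group. By data processing it is at most $I(W;S_u|\widetilde Z_u)$, so Theorem 3.4 bounds its average by $\kappa(m,N)\,m\,\iota_N$.

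We can also replace the hypothesis by its predictions. Suppose that
$$\ell(w,z_1,\dots,z_m)=\ell_0\big(f_w(z_1),\dots,f_w(z_m)\big),\qquad \ell_0\in[0,1],$$
where $f_w(z)$ is, for example, an embedding together with a label. Let $\widetilde T_i^b=f_W(\widetilde Z_i^b)$, and let $\nu_W=\mu\circ f_W^{-1}$ be the population law of the representation.

**Theorem 4.1.** *For every $m\le N\le n$,*
$$\max\Big\{\overline{\mathrm{gen}}^{\,2},\ \big(\sqrt L-\sqrt{L_n}\big)^2\Big\}\le\frac{\kappa(m,N)\,m}{\log2}\operatorname*{avg}_{|v|=N,\ i\in v}I(S_i;\widetilde T_v|\nu_W),$$
*and the average on the right is at most $\iota_N$.*

For $N=4m$, this involves one selector, $8m$ representations and their population law, with $\kappa\le6$. When $f_w$ returns a predicted class and a true class, $\nu_W$ is the population confusion matrix.

## 5. An Analytical Comparison

The following example quantifies the gain from single-sample information.

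**Proposition 5.1.** *Let $m\ge4$ and $n\ge4m$. There are a distribution and an algorithm such that, for every $k$, the bounds of Theorem 3.1 are infinite and both bounds in (2) exceed one. For the same algorithm and every loss with values in $[0,1]$, Theorem 3.4 gives*
$$|\overline{\mathrm{gen}}|\le\sqrt{18\,m\,2^{-m}}.$$

The algorithm releases a checksum of the dataset. The checksum constrains every group of $m$ selectors but rarely determines a single one.

## 6. Conclusion

The sample-wise CMI of pointwise learning controls generalization for every bounded loss of order $m\le(1-\log2)n$, and this ratio is best possible. Two questions remain open: the exact exponential cost for $m\le N<m/\lambda_*$, and whether the expectation over $\widetilde Z$ can be moved outside the square root in Corollary 3.6.

## A. Prerequisite Definitions and Lemmas

**Lemma A.1.** *The sequences $\iota_N$ and $\eta_N$ are non-decreasing, and (1) holds. If $I_N<\infty$, then $j\mapsto I_j$ is convex on $\{0,\dots,N\}$.*

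*Proof.* Let $V=(W,\widetilde Z_{v\setminus i})$. By independence, the terms defining $\eta_N$ and $\iota_N$ equal $I(Z_i;V)$ and $I(S_i;V,\widetilde Z_i)$. Both increase with $v$. Moreover,
$$I(S_i;V,\widetilde Z_i)=I(S_i;V|\widetilde Z_i)\le I(S_i,\widetilde Z_i;V)=I(Z_i;V),$$
so $\iota_N\le\eta_N$.

The chain rule gives $I_N=\sum_{r\le N}\operatorname{avg}_{|v|=r,\,i\in v}I(Z_i;W,Z_{v\setminus i})$. The summands are non-decreasing in $r$, which proves convexity. By data processing, the $r$-th summand is at least $\eta_r$.

Finally, the selectors are independent given $\widetilde Z$, so $\sum_{i\in u}I(W;S_i|\widetilde Z)\le I(W;S_u|\widetilde Z)$. Averaging over $u$ gives the last part of (1). ∎

For $a,c\ge0$, let $\varphi(a,c)=a\log(a/c)-a+c$, with the usual conventions at zero. If $a$ is a non-negative random variable with mean $c$ and $t>0$, then
$$\mathbb E\,\varphi(a,t)=\mathbb E\,\varphi(a,c)+\varphi(c,t).\tag{3}$$
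We also have $\Lambda(t)=\int_0^1\frac{st}{1+st}\,ds$. Hence $\Lambda$ is increasing and concave, $\Lambda(t)<t/(1+t)$, and $\Lambda(t)\ge\lambda_*t$ for $t\le1$, with $\Lambda(1)=\lambda_*$.

**Lemma A.2.** *For $a\ge0$ and $t>0$,*
$$\Lambda(t)\,\varphi(a,t)\le\varphi(1+a,1+t).\tag{4}$$
*For $0\le c<t\le1$,*
$$\frac{\varphi(1+c,1+t)}{\Lambda(t)}-\varphi(c,t)\le\frac t2(1-c)^2.\tag{5}$$

*Proof.* Let $F(a)=\varphi(1+a,1+t)-\Lambda(t)\varphi(a,t)$. Then $F(0)=F(t)=F'(t)=0$ and
$$F''(a)=\frac1{1+a}-\frac{\Lambda(t)}a.$$
Since $\Lambda(t)<t/(1+t)$, this changes sign once, from negative to positive, at some $a_0<t$. Convexity gives $F\ge0$ on $[a_0,\infty)$. Concavity and $F(0)=0$ then give $F\ge0$ on $[0,a_0]$. This proves (4).

For (5), use Taylor's formula
$$\varphi(x,y)=(x-y)^2\int_0^1\frac{1-s}{y+s(x-y)}\,ds.$$
It gives $\varphi(c,t)\ge(t-c)^2/(2t)$. It also shows that $\varphi(1+c,1+t)/(t-c)^2$ decreases in $c$, and the value at $c=0$ is $\Lambda(t)/t$. So the left side of (5) is at most $(t-c)^2/(2t)$. Finally, $t-c\le t(1-c)$. ∎

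**Definition A.3** (Masking). To *mask* a random variable $X$ with a law $\mu$, draw $X'\sim\mu$ and a fair bit $S$, independently of each other and of everything else. Then set $\widetilde X^S=X$ and $\widetilde X^{1-S}=X'$. If $X\sim p$, the pair $\widetilde X$ has law $Kp=\frac12(p\otimes\mu+\mu\otimes p)$.

The next lemma is the key step. It compares an exact observation with a masked one, up to an error that depends only on the marginal law of $X$.

**Lemma A.4.** *Let $(X,O)$ have any joint law, with $X\sim p$, and mask $X$ with $\mu$. For every $t\in(0,1]$,*
$$I(X;O)\le\frac{I(\widetilde X;O)}{\Lambda(t)}+\min\Big\{t\,D(p\|\mu),\ (t+t^2)\,I(S;\widetilde X)\Big\}.$$

*Proof.* Put $\lambda=\Lambda(t)$. We may assume $I(\widetilde X;O)<\infty$.

*Step 1: a lower bound for the masked divergence.* Let $q$ be any law and $\psi$ any bounded function. The Donsker–Varadhan formula with test function $\psi(x)+\psi(x')$, followed by the AM–GM inequality, gives
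$$\begin{aligned}D(Kq\|Kp)&\ge q(\psi)+\mu(\psi)-\log\big(p(e^\psi)\,\mu(e^\psi)\big)\\&\ge2\Big[\tfrac{q+\mu}2(\psi)-\log\tfrac{p+\mu}2(e^\psi)\Big].\end{aligned}$$
Taking the supremum over $\psi$,
$$D(Kq\|Kp)\ge2D\big(\tfrac{q+\mu}2\,\big\|\,\tfrac{p+\mu}2\big).\tag{6}$$

*Step 2: pointwise comparison.* Let $\nu=\mu+p_s$, where $p_s$ is the part of $p$ that is singular to $\mu$. Write $c=dp/d\nu$ and $h=d\mu/d\nu\in\{0,1\}$. Let $q_O$ be the law of $X$ given $O$. Since $I(\widetilde X;O)=\mathbb E\,D(Kq_O\|Kp)$ is finite, (6) shows that $q_O$ almost surely has a density $a$ with respect to $\nu$. We have $\mathbb E\,a=c$ almost everywhere, and
$$I(X;O)=\int\mathbb E\,\varphi(a,c)\,d\nu,\qquad I(\widetilde X;O)\ge\int\mathbb E\,\varphi(h+a,h+c)\,d\nu.$$
The inequality $\varphi(a,c)\le\varphi(h+a,h+c)/\lambda$ is trivial where $h=0$. Where $h=1$ and $c\ge t$, it follows from (4) and $\Lambda(c)\ge\lambda$. Where $h=1$ and $c<t$, equations (3)–(5) give
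$$\begin{aligned}\mathbb E\,\varphi(a,c)&=\mathbb E\,\varphi(a,t)-\varphi(c,t)\\&\le\frac{\mathbb E\,\varphi(1+a,1+t)}\lambda-\varphi(c,t)\\&\le\frac{\mathbb E\,\varphi(1+a,1+c)}\lambda+\frac t2(1-c)^2.\end{aligned}$$
Integrating,
$$I(X;O)\le\frac{I(\widetilde X;O)}\lambda+\frac t2\int_{\{c<t\}}(1-c)^2\,d\mu.\tag{7}$$

*Step 3: the error term.* Since $\varphi(c,1)\ge(1-c)^2/2$ for $c\le1$, the last term of (7) is at most $tD(p\|\mu)$.

For the other bound, let $\psi=-(1-c)_+/(1+c)$. This vanishes where $h=0$, because $c=1$ there. Put $\theta(x,x')=\psi(x)-\psi(x')$. The law $Kp$ is symmetric and $\theta$ is antisymmetric, so $e^\theta/\cosh\theta=1+\tanh\theta$ has mean one under $Kp$. The Donsker–Varadhan formula and $\log\cosh\theta\le\theta^2/2$ yield
$$\begin{aligned}I(S;\widetilde X)=D(p\otimes\mu\|Kp)&\ge p(\psi)-\mu(\psi)-\tfrac12\big(p(\psi^2)+\mu(\psi^2)\big)+p(\psi)\mu(\psi)\\&\ge\int\frac{(1-c)_+^2}{2(1+c)}\,d\mu,\end{aligned}$$
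where we dropped $p(\psi)\mu(\psi)\ge0$. On $\{c<t\}$ we have $1+c\le1+t$. So the last term of (7) is at most $t(1+t)I(S;\widetilde X)$. ∎

## B. Omitted Proofs in Section 3

Both upper bounds use the same random walk on pairs $(r,j)$. It starts at $(N,0)$. From $(r,j)$ it moves to $(r,j+1)$ with probability $\lambda=\Lambda(t)$, and to $(r-1,j)$ otherwise. Each step lowers $r-j$ by one. After $N$ steps the walk is at $(B,B)$, where $B\sim\mathrm{Bin}(N,\lambda)$.

For $j<r$, the averages below run over triples $(u,i,v)$ with $u\subset v\subseteq[n]$, $|u|=j$, $|v|=r$ and $i\in v\setminus u$.

### B.1. Proof of Theorem 3.2

The first inequality is Pinsker's, the second is Theorem 3.1 with $k=1$, and the last follows from the monotonicity of $\eta_r$. It remains to prove the third.

Choose $t$ with $\Lambda(t)=\lambda=m/N$. Then $t\le m/(\lambda_*N)\le1$. Define
$$H(r,j)=\operatorname*{avg}_{u\subseteq v,\ |u|=j,\ |v|=r}I(Z_u;W,\widetilde Z_{v\setminus u}).$$
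Given $(u,i,v)$, put $O=Z_u$ and $V=(W,\widetilde Z_{v\setminus(u\cup i)})$. The chain rule and the independence of $Z_i$ and $O$ give
$$\begin{aligned}H(r,j)&=H(r-1,j)+\operatorname{avg}I(\widetilde Z_i;O|V),\\H(r,j+1)&=H(r-1,j)+\operatorname{avg}\big[I(Z_i;V)+I(Z_i;O|V)\big].\end{aligned}$$
The pair $(Z_i',S_i)$ is independent of $(Z_i,O,V)$. Lemma A.4 therefore applies conditionally on $V$ and gives
$$\lambda I(Z_i;O|V)\le I(\widetilde Z_i;O|V)+\lambda t\,I(Z_i;V).$$
Since $\operatorname{avg}I(Z_i;V)=\eta_{r-j}$, we obtain, in $[0,\infty]$,
$$\lambda H(r,j+1)+(1-\lambda)H(r-1,j)\le H(r,j)+\lambda(1+t)\eta_{r-j}.$$
Run the walk for $N$ steps. As $H(N,0)=0$ and $H(j,j)=I_j$,
$$\mathbb E\,I_B\le\lambda(1+t)\sum_{r=1}^N\eta_r.$$
We may assume that the right side is finite, and then so is $I_N$. Since $\mathbb EB=m$, Lemma A.1 and Jensen's inequality give $I_m\le\mathbb E\,I_B$. ∎

### B.2. Proof of Theorem 3.4

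Let $\rho(x,y)=\max\{(x-y)^2,(\sqrt x-\sqrt y)^2\}$, which is jointly convex. We first prove a statement that involves no algorithm.

**Lemma B.1.** *Let $X=(X_1,\dots,X_n)$ have any law, and mask its coordinates independently with $\mu$. Define*
$$G(r,j)=\operatorname*{avg}_{u\subseteq v,\ |u|=j,\ |v|=r}I(S_u;\widetilde X_v).$$
*Let $\ell_0$ be a function of $m$ arguments with values in $[0,1]$. Let $\bar x$ be the average of $\mathbb E\,\ell_0(X_u)$ over ordered $m$-tuples of distinct indices, and let $y=\mu^m(\ell_0)$. Then for $m\le N\le n$,*
$$\rho(\bar x,y)\log2\le G(m,m)\le\kappa(m,N)\,m\,G(N,1).$$

*Proof of the first inequality.* Fix an ordered tuple $u$ and put $x=\mathbb E\,\ell_0(X_u)$. By the chain rule,
$$I(S_u;\widetilde X_u)\ge I(S_{u_1};\widetilde X_u|\Phi_u).$$
Given $\Phi_u$, the array $\widetilde X_u$ splits into two tuples. They are $(X_u,X_u')$ or $(X_u',X_u)$, according to the fair bit $S_{u_1}$. Round their losses independently to bits, with the losses as conditional means. The resulting pair has law $\mathrm{Ber}(x)\otimes\mathrm{Ber}(y)$ or its reverse.

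Put $a=x(1-y)$ and $c=y(1-x)$, and let $h_2$ be the binary entropy. Data processing and the inequality $h_2(z)\le2\log2\cdot\sqrt{z(1-z)}$ (Lin, 1991) give
$$I(S_u;\widetilde X_u)\ge(a+c)\Big[\log2-h_2\Big(\frac a{a+c}\Big)\Big]\ge(\sqrt a-\sqrt c)^2\log2,$$
where the middle term is zero if $a+c=0$.

Write $x=\sin^2\xi$ and $y=\sin^2\zeta$ with $\xi,\zeta\in[0,\pi/2]$. Then $|\sqrt a-\sqrt c|=|\sin(\xi-\zeta)|$. This is at least $|x-y|=|\sin(\xi-\zeta)\sin(\xi+\zeta)|$. By subadditivity of the sine on $[0,\pi/2]$, it is also at least $|\sin\xi-\sin\zeta|$. Hence $I(S_u;\widetilde X_u)\ge\rho(x,y)\log2$. Average over $u$ and use the convexity of $\rho$.

*Proof of the second inequality.* Fix $t\in(0,1]$ and let $\lambda=\Lambda(t)$. Given $(u,i,v)$, put $O=S_u$ and $V=\widetilde X_{v\setminus i}$. All information terms below are finite. The chain rule and the independence of $S_i$ and $S_u$ give
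$$\begin{aligned}G(r,j+1)-G(r,j)&=G(r,1)+\operatorname{avg}I(S_i;O|V,\widetilde X_i),\\G(r,j)-G(r-1,j)&=\operatorname{avg}I(\widetilde X_i;O|V).\end{aligned}\tag{8}$$
The variables $(\widetilde X_i,S_i)$ and $(X_i,X_i',S_i)$ determine each other, and $(X_i',S_i)$ is independent of $(X_i,O,V)$. Therefore
$$I(X_i;O|V)=I(\widetilde X_i;O|V)+I(S_i;O|V,\widetilde X_i).$$
Apply Lemma A.4 conditionally on $V$. Since $I(S_i;\widetilde X_i|V)=I(S_i;\widetilde X_v)$, we get
$$I(S_i;O|V,\widetilde X_i)\le\frac{1-\lambda}\lambda I(\widetilde X_i;O|V)+(t+t^2)\,I(S_i;\widetilde X_v).$$
Put $g=(1+t+t^2)G(N,1)$. Substituting into (8) and using $G(r,1)\le G(N,1)$,
$$\lambda G(r,j+1)+(1-\lambda)G(r-1,j)\le G(r,j)+\lambda g\qquad(j<r\le N).$$

Thus $G(r,j)-jg$ is a supermartingale along the walk, and it starts at zero. Stop when $j=m$ or after $N$ steps, whichever comes first. At that time $j\le m$, so the expected value of $G$ is at most $mg$. With probability $\mathbb P\{B\ge m\}$, the walk stops at a point $(r,m)$, where $G(r,m)\ge G(m,m)$. Otherwise it stops at a point where $G\ge0$. Hence
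$$\mathbb P\{B\ge m\}\,G(m,m)\le mg.$$
Taking the infimum over $t$ proves the lemma. ∎

To deduce Theorem 3.4, condition on $W=w$. Then $\widetilde Z$ is a masking of $Z\sim P_{Z|w}$ with $\mu$, so Lemma B.1 applies with $\ell_0=\ell(w,\cdot)$. Since $S_u$ is independent of $W$, and also independent of $\widetilde Z_v$,
$$I(S_u;\widetilde Z_v|W)=I(S_u;W,\widetilde Z_v)=I(W;S_u|\widetilde Z_v).$$
The expectations of $G(m,m)$ and $G(N,1)$ over $W$ are therefore $J_m$ and $\iota_N$. Jensen's inequality for $\rho$ completes the proof. ∎

### B.3. Proofs of Proposition 3.5 and Corollary 3.6

Take $t=1$. The bound $\mathbb P\{B\ge m\}\ge\lambda_*^m$ gives $\kappa\le3\lambda_*^{-m}$. A binomial law with integer mean has that mean as its median (Kaas & Buhrman, 1980). So if $m/N\le\lambda_*$, stochastic domination gives $\mathbb P\{B\ge m\}\ge1/2$, and $\kappa\le6$.

For any $t$ and any $z>1$, Markov's inequality gives
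$$\mathbb P\{B<m\}\le z^{m-1}\,\mathbb E z^{-B}\le z^{m-1}e^{-(1-1/z)N\Lambda(t)}.\tag{9}$$
Let $t=2(m+\log N)/(\lambda_*N)$. If $t\le1$, then $N\Lambda(t)\ge2(m+\log N)$, and (9) with $z=2$ is at most $1/(2N)$. Hence $\kappa\le1+O(t)$. If $t>1$, the same conclusion follows from $\kappa\le6$.

Finally, let $m\ge2$ and $N\ge30m$. Take $t=1/4$, so that $\Lambda(t)>0.1074$. With $z=5$, (9) is at most $0.38^m/5<0.03$. Hence $\kappa\le1.3125/0.97<1.36$.

Corollary 3.6 follows for $m\ge2$ because $1.36/\log2<1.97$. For $m=1$, use $J_1=\iota_1\le\iota_n$ in the first inequality of Theorem 3.4. ∎

### B.4. Proof of Theorem 3.7

*Parameters.* For $\alpha,s\in(0,1)$, let
$$\beta=-\log(1-\alpha),\qquad\theta=1-\frac{\alpha(1-2^{-s})}{s\beta}>0.$$
As $\alpha,s\to0$, we have $\theta\to\lambda_*$. We can therefore fix $\alpha$, $s$ and $\varepsilon>0$, depending only on $\gamma$, with $\theta\le(1-2\varepsilon)\gamma$. Let $M=\lceil e^{(1-\varepsilon)\beta m}\rceil\ge2$.

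*Construction.* Let $\mu$ be uniform on $[Q]$. Let $R$ be the law of $M$ subsets $A_1,\dots,A_M$ of $[Q]$ in which all memberships are independent with probability $\alpha$. The algorithm draws the sets from $R$ and picks a uniform index $j^*$. It deletes all training points from $A_{j^*}$ and outputs $W=(A_1,\dots,A_M)$. The loss of a tuple is one if the tuple meets every $A_j$, and zero otherwise.

By construction, $L_n=0$. All limits below are as $Q\to\infty$, with the other parameters fixed. With probability tending to one, $m$ fresh points are distinct from each other and from the training points. A union bound gives
$$\limsup\,(1-L)\le Me^{-\beta m}\le2e^{-\varepsilon\beta m}.$$

*Information.* Let $f_j=e^\beta\mathbf 1_{[Q]\setminus A_j}$. The dataset has at most $n$ distinct points, so
$$\frac{dP_{W|Z}}{dR}\le\frac1M\sum_{j=1}^M\prod_{l=1}^nf_j(Z_l).$$
Fix $v$ with $|v|=N$ and $i\in v$, and let $O=(Z_i,\widetilde Z_{v\setminus i})$. Averaging over $Z$ given $O$ yields $dP_{W|O}/dR\le M^{-1}\sum_j\Gamma_j$, where
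$$\Gamma_j=f_j(Z_i)\,\mu(f_j)^{n-N}\prod_{l\in v\setminus i}\frac{f_j(\widetilde Z_l^0)+f_j(\widetilde Z_l^1)}2\le e^{\beta n}.$$
By symmetry, we may compute $\mathbb E\log(M^{-1}\sum_j\Gamma_j)$ conditionally on $j^*=1$. Then $A_2,\dots,A_M$ are independent of $(A_1,O)$, and Jensen's inequality gives
$$\eta_N\le I(W;O)\le\mathbb E\,D(P_{W|O}\|R)\le\mathbb E\log\Big(\frac{\Gamma_1}M+\mathbb E[\Gamma_2|O]\Big).$$

The $2n$ supersample points are distinct with probability tending to one, and $\mu(f_j)\to1$ in probability. Hence $\mathbb E[\Gamma_2|O]\to1$ in probability. Also, $\Gamma_1$ converges in law to $e^{\beta N}2^{-Y}$, where $Y\sim\mathrm{Bin}(N-1,\alpha)$ counts the test points indexed by $v\setminus i$ that lie in $A_1$. The logarithm is bounded above, and $\log(1+x)\le x^s/s$. Therefore
$$\begin{aligned}\limsup\eta_N&\le\frac{e^{s\beta N}}{sM^s}\big(1-\alpha(1-2^{-s})\big)^{N-1}\\&\le\frac2s\exp\big(s\beta[\theta N-(1-\varepsilon)m]\big)\le\frac2se^{-\varepsilon s\beta m}.\end{aligned}$$
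A sufficiently large $Q$ proves the theorem, with $c=\varepsilon s\beta$ and $C=3/s$. ∎

### B.5. Proof of Proposition 3.8

Let $\mu$ be uniform on $[Q]$, and fix $\alpha\in(0,1)$ with $\alpha>1-\delta$. Let $R$ be the law of the random $m$-uniform hypergraph on $[Q]$ with edge probability $\alpha$. The algorithm draws from $R$ and deletes all edges contained in the training set. The loss is one exactly when its arguments form an edge. Then $L_n=0$, and $L\to\alpha$ as $Q\to\infty$.

Fix $v$ with $|v|=m-1$. Let $Z''$ agree with $Z$ on $v$ and be resampled elsewhere. Let $Y\le\binom nm$ count the $m$-subsets of $[Q]$ contained in both datasets. By Jensen's inequality and the independence of the edges,
$$I(W;Z_v)\le\log\mathbb E\int\Big(\frac{dP_{W|Z_v}}{dR}\Big)^2dR=\log\mathbb E\,(1-\alpha)^{-Y}.$$
With probability tending to one, the two datasets share only $m-1$ points, and then $Y=0$. So the right side tends to zero. The claim about $\iota_N$ and $\eta_N$ follows from (1). ∎

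### B.6. Proof of Proposition 3.9

Use the construction of B.4 with $M=1$ and the given $\alpha$, and let $Q\to\infty$. Then $L_n=0$ and $L\to1-(1-\alpha)^m$.

Suppose that the supersample points are distinct. If $Z_i'\in A_1$, which has probability $\alpha$, then $W$ reveals $S_i$. Otherwise $S_i$ remains uniform. Hence $\iota_n\to\alpha\log2$.

Finally, $dP_{W|Z}/dR\le e^{\beta n}$ gives $I_n\le\beta n$. Convexity and $I_0=0$ then give $I_N\le\beta N$. ∎

## C. Omitted Proofs in Sections 4 and 5

### C.1. Proof of Theorem 4.1

Given $(W,Z)$, the variables $f_W(Z_i')$ are i.i.d. with law $\nu_W$. Given $\nu_W$ alone, they are therefore still i.i.d. with that law, and independent of $T=(f_W(Z_i))_{i\le n}$. The selectors are independent of all these variables.

Conditionally on $\nu_W$, the array $\widetilde T$ is thus a masking of $T$ with $\nu_W$. Apply Lemma B.1, take expectations, and use the convexity of $\rho$. The last claim follows from
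$$I(S_i;\widetilde T_v|\nu_W)\le I(S_i;W,\widetilde Z_v)=I(W;S_i|\widetilde Z_v).\qquad∎$$

### C.2. Proof of Proposition 5.1

Let $b=n-m+1$, and let $Z_i=(Y_i,U_i)$ be uniform on $\mathbb F_2^b\times[0,1]$. The algorithm outputs $\sum_iY_i$. With probability $2^{-m}$, independently of the data, it also outputs $Z$. Since the $U_i$ are continuous, $I(W;Z_u)=\infty$ for every non-empty $u$.

Given $\widetilde Z$, the sum is a known translate of $AS$, where the $i$-th column of $A$ is $\widetilde Y_i^0+\widetilde Y_i^1$. The matrix $A$ is uniform on $\mathbb F_2^{b\times n}$. The bit $S_i$ is independent of $AS$ unless the $i$-th unit vector lies in the row space of $A$. By a union bound over non-zero row combinations, this has probability at most $2^{b-n}=2^{1-m}$. Hence
$$\iota_n\le(2^{1-m}+2^{-m})\log2=3\cdot2^{-m}\log2.$$
Theorem 3.4 with $\kappa(m,n)\le6$ gives the stated bound.

The same union bound shows that $A$ has rank $b$ with probability at least $1-2^{1-m}\ge7/8$. On that event, for $|u|=km$,
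$$I^{\widetilde Z}(W;S_u)\ge I^{\widetilde Z}(AS;S_u)\ge\big(b-(n-km)\big)\log2\ge k\log2.$$
Both bounds in (2) are therefore at least $\frac78\sqrt{2\log2}>1$. ∎

## D. Additional Related Works

**Origins of the techniques.** The first inequality of Theorem 3.4 combines three known devices. Conditioning only on $\widetilde Z_u$ follows Rodríguez-Gálvez et al. (2021) and Zhou et al. (2022). The parities $\Phi_u$ are due to Dong et al. (2024). Hellinger and binary Jensen–Shannon forms of supersample bounds appear in Wang & Mao (2024) and Dong et al. (2025).

Comparing a noisy channel with an erasure channel goes back to Samorodnitsky (2016) and Polyanskiy & Wu (2017), who bound the noisy information from above. Our walk uses a comparison in the opposite direction, supplied by Lemma A.4. The idea that side observations reduce dependence also underlies the correlation-decay lemma of Montanari (2008) and information-theoretic de Finetti theorems (Berta et al., 2023). The estimate for the random list in B.4 is the soft-covering argument of Hayashi (2006).

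**Recent bounds.** Futami & Fujisawa (2026) obtain single-index bounds for set-input objectives from the increments of the objective along a one-point replacement path. Our bounds use the ordinary sample-wise CMI, which does not depend on the loss. Lu et al. (2026) unify MI and CMI bounds through partitioned supersamples. Ritzwoller & Syrgkanis (2026) and Minsker & Yao (2026) sharpen concentration for U-statistics of growing order, but a standard change of measure applied to such results still involves joint information. To our knowledge, neither the bound of $J_m$ by $m\,\iota_N$ nor the threshold $1-\log2$ has appeared before.
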